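# The Power of Adaptive Experimental Design for Linear Functionals in Reproducing Kernel Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many experiments can be saved by choosing them sequentially when the goal is to estimate linear functionals in a reproducing kernel Hilbert space (RKHS). Consider any bounded kernel, any linear operator of rank $p\le\infty$, and any norm on the error. We show that the worst-case accuracy of an adaptive design with $n$ noisy queries is matched, up to a $\log\log$ factor, by a fixed design with $O(n\sqrt{\min\{p,\gamma_n\}})$ queries, where $\gamma_n$ is the maximum information gain. The square root is sharp for every Matérn kernel. For an arbitrary bounded kernel, adaptivity saves a polynomial factor on some linear problem if and only if $\gamma_n$ is not $n^{o(1)}$. The largest possible saving occurs for gradient maps. Under the Matérn-3/2 kernel on the unit square, estimating the gradient in $L_\infty(L_2)$ takes $\tilde\Theta(\varepsilon^{-6})$ queries with a fixed design and $\tilde\Theta(\varepsilon^{-5})$ with an adaptive one.

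## 1 Introduction

An experimenter can plan all measurements in advance, or choose each one after seeing the earlier results. The second option is harder to run and to analyze, so one would like to know what it can save. We study this question in the setting of Mutný and Krause (2022). A query at $x\in\mathcal X$ returns

$$y=\theta(x)+\xi,\qquad \theta(x)=\langle\theta,\Phi(x)\rangle,\qquad \|\theta\|\le1. \tag{1}$$

Here $\theta$ lies in a separable RKHS $\mathcal H$ with kernel $\kappa$, and the noise $\xi\sim\mathcal N(0,1)$ is independent across queries. The feature map is measurable and satisfies $\|\Phi(x)\|\le L$ for some $L\ge1$. Other norm bounds and noise levels are absorbed into $\Phi$, so $L$ is a signal-to-noise ratio.

The target is $C\theta$, where $C:\mathcal H\to Y$ is a known bounded linear operator of rank $p\le\infty$ and $Y$ is a normed space. We call the pair $(C,Y)$ a *linear problem*. Examples include integrals, gradient maps and solutions of linear differential equations. General norms arise when a family of operators $C_a$ has to be estimated simultaneously. The error is then $\sup_a|\hat z_a-C_a\theta|$, where $|\cdot|$ is a Euclidean norm. We call this a *robust objective*.

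**Sequential Experiment Design.** Under a Gaussian process prior, the posterior covariance does not depend on the responses, and a fixed design is optimal. One might expect the same on an RKHS ball. However, the ball limits only the total energy of $\theta$ and does not say where that energy lies. A fixed design must measure accurately wherever it could be. An adaptive design can locate it first, which may be much cheaper than estimating it.

**Contributions.** **A)** We prove that adaptivity saves at most a factor of order $\sqrt{\min\{p,\gamma_n\}}$, for every kernel, operator and norm, up to a $\log\log$ factor in accuracy (Theorem 1). **B)** We show that this is attained for every Matérn kernel (Theorem 2). **C)** We characterize the kernels for which a polynomial saving is possible (Theorem 3). **D)** We find the fixed and adaptive minimax exponents for functions and their derivatives under a robust objective. The two always differ, and two batches achieve the adaptive one (Theorem 4).

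## 2 Background and Related Work

**Query Complexity.** A procedure with budget $n$ chooses each $x_t$ from the earlier responses and a private random seed, and then outputs $\hat z\in Y$. It uses a *fixed design* if its queries depend only on the seed. It is *$\varepsilon$-accurate* if
$$\mathbb P_\theta(\|\hat z-C\theta\|\le\varepsilon)\ge3/4\qquad\text{for all }\|\theta\|\le1 .$$
Let $T_{\rm ad}(\varepsilon)$ be the least budget of an $\varepsilon$-accurate procedure, and $T_{\rm fix}(\varepsilon)$ the least budget of one with a fixed design. Estimators may be nonlinear in both cases.

**Information Gain.** For a probability measure $\eta$ on $\mathcal X$, let $M(\eta)=\int\Phi(x)\otimes\Phi(x)\,d\eta(x)$. Define
$$\gamma_n=\sup_{x_1,\dots,x_n}\tfrac12\log\det\big(I+[\kappa(x_i,x_j)]_{ij}\big),\qquad D_n=\sup_\eta\#\{\text{eigenvalues of }nM(\eta)\text{ above }1\}.$$
The first quantity is the maximum information gain of Srinivas et al. (2010). The second counts the directions that $n$ queries can resolve. We have $D_n\le L^2\min\{n,12\gamma_n\}$ (Lemma 8).

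**Adaptivity: Classical Perspective.** For deterministic algorithms with exact data, adaptivity improves the error of a linear problem by at most a factor of two (Gal and Micchelli, 1980). In regression over Hölder balls, active and passive sampling have the same minimax rate (Castro et al., 2005). Mutný and Krause (2022) construct bias-aware designs for linear functionals in an RKHS, including robust designs and designs for gradients. They do not compare them with the best adaptive procedure.

**Adaptivity: Recent Separations.** The closest work is Heinrich (2023). He proves polynomial gaps for randomized approximation of arrays from *exact* entries, by screening the rows and then reading the large ones. His results include a Euclidean ball with the largest row-wise $\ell_1$ error, and the example behind our Theorem 2 is a noisy version of it. For the largest row-wise $\ell_2$ error on a Euclidean ball he finds no gap. The gaps for robust objectives in Theorems 3 and 4 come from the noise. Screening is also behind the speedup of Maiti et al. (2026) for best-arm identification. Krieg et al. (2024) bound the gain of adaptivity when all linear functionals can be measured exactly. We know of no earlier bound like Theorem 1 for noisy queries from a given set.

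**Confidence Sets.** A separate question is how much confidence sets must widen to remain valid under *every* adaptive design (Lattimore, 2023; Hu and Simchi-Levi, 2026). We ask what the *best* adaptive design achieves, and our proofs use no adaptive confidence sets.

## 3 Fixed Designs and their Query Complexity

Our main result converts any adaptive procedure into one with a fixed design. The proof is in Appendix B.

**Theorem 1 (Removing adaptivity).** *There is a universal constant $A$ with the following property. Consider any linear problem with $T_{\rm ad}(\varepsilon)\le n$, where $n\ge1$, and let $D=\max\{1,\min\{p,D_n\}\}$. Then*
$$T_{\rm fix}\big(A\varepsilon\log\log(D+16)\big)\le AL^2n\sqrt D .$$
*More generally, let $\omega\ge2$ and $0<\delta\le1/4$. A fixed design with at most $AL^2n(\omega\sqrt D+\log(1/\delta))$ queries achieves error $A\varepsilon\log(2+\log_\omega D)$ with probability $1-\delta$, for every $\|\theta\|\le1$.*

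Taking $\omega$ to be a small power of $D$ makes the loss in accuracy a constant. For constant $L$, the first statement gives the following budgets.

| Setting | Sufficient size of a fixed design |
|---|---|
| Any bounded kernel | $O(n^{3/2})$ |
| Operator of rank $p$ | $O(n\sqrt p)$ |
| Matérn-$\nu$ kernel on $[0,1]^d$ | $O(n^{1+d/(4\nu+2d)})$ |
| Squared exponential kernel on $[0,1]^d$ | $O(n(\log n)^{(d+1)/2})$ |

The third row uses the bound on $D_n$ in Theorem 2. The fourth uses $\gamma_n=O(\log^{d+1}n)$ from Srinivas et al. (2010).

**Where the square root comes from.** Informally, a problem that needs $N$ fixed queries has a hard prior. Under it, $C\theta$ carries $k$ nats of uncertainty and every query has signal variance at most $k/N$. An adaptive procedure needs about $N/k$ queries to notice any signal. After that, it may learn faster than a fixed design. Still, $n$ queries reveal at most $\sqrt{nDk/N}$ nats (Lemma 7), so it also needs about $Nk/D$ queries. The saving is therefore at most $\min\{k,D/k\}\le\sqrt D$.

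The proof turns these information bounds into covering bounds for ellipsoids. The duality theorem of Artstein, Milman and Szarek (2004) then gives small nets of *functionals*, which a fixed design can estimate.

## 4 Adaptive Designs and their Gain

We now show that the factor in Theorem 1 is necessary. The proofs are in Appendix C.

**Theorem 2 (Sharpness).** *Let $\kappa$ be the Matérn-$\nu$ kernel on $[0,1]^d$ and $\mu=d/(2\nu+d)$, or let $\kappa(x,x')=\mathbf 1\{x=x'\}$ on $\mathbb N$ and $\mu=1$. There is a constant $c$, depending only on $\kappa$, such that $D_n\le cn^\mu$ and the following holds. For infinitely many $p$, there are a linear problem of rank $p$ and an $\varepsilon>0$ with*
$$T_{\rm fix}(\varepsilon)\ge c^{-1}p^{1/\mu}\sqrt p,\qquad T_{\rm ad}(\varepsilon/\chi)\le c\,\chi^{12}p^{1/\mu}\quad\text{for all }\chi\ge1 .$$

At the budget $n\asymp p^{1/\mu}$ we have $D_n=O(p)$, and adaptivity saves a factor of order at least $\sqrt p$. Taking $\chi\asymp\log\log p$ accounts for the loss of accuracy in Theorem 1. For these kernels, the budget in Theorem 1 is thus optimal up to a power of $\log\log n$.

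Theorem 2 uses functions with disjoint supports, which a general RKHS need not contain. A polynomial saving nevertheless needs no such structure. Define the *gain exponent* $\mathsf g(\kappa)$ as the supremum of all $g\ge0$ such that, for infinitely many $n$, some linear problem and some $\varepsilon$ satisfy
$$T_{\rm ad}(\varepsilon)\le n\qquad\text{and}\qquad T_{\rm fix}(\varepsilon\log n)\ge n^{1+g}.$$
Set $\mathsf g(\kappa)=0$ if there is no such $g$.

**Theorem 3 (Dichotomy for all kernels).** *Let $\kappa$ be any bounded kernel and $\mu=\limsup_n\log(1+\gamma_n)/\log n$. Then*
$$\frac{\mu^2}{1+2\mu}\le\mathsf g(\kappa)\le\frac\mu2 .$$
*In particular, $\mathsf g(\kappa)>0$ if and only if $\mu>0$. The lower bound is achieved with three batches, for a robust objective made of point evaluations.*

## 5 Application: Gradient Maps

In Section 4 the operator changes with the budget. We now fix one natural operator. Write $x=(t,u)\in[0,1]^{d_1}\times[0,1]^{d_2}$, with $d_1,d_2\ge1$ and $d=d_1+d_2$. Here $t$ may be time or an operating condition. We want the derivatives of order $r$ to be accurate in mean square at every $t$:
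$$C\theta=\nabla^r\theta,\qquad\|z\|_Y=\sup_t\Big(\int|z(t,u)|^2\,du\Big)^{1/2}. \tag{2}$$
The notation $\tilde\Theta$ hides powers of $\log(1/\varepsilon)$ and constants depending on the kernel.

**Theorem 4 (Minimax rates).** *Consider (2) with the Matérn-$\nu$ kernel and an integer $0\le r<\nu$. As $\varepsilon\to0$, we have $T_{\rm fix}(\varepsilon)=\tilde\Theta(\varepsilon^{-a_{\rm fix}})$ and $T_{\rm ad}(\varepsilon)=\tilde\Theta(\varepsilon^{-a_{\rm ad}})$, where*
$$a_{\rm fix}=2+\frac{4r+2d}{2(\nu-r)+d_2},\qquad a_{\rm ad}=2+\max\Big\{\frac{4r+2d}{2(\nu-r)+d},\ \frac{4r+2\max\{d_1,d_2\}}{2(\nu-r)+d_2}\Big\}.$$
*The adaptive rate is achieved with two batches.*

The proof is in Appendix D. Notice that $a_{\rm ad}<a_{\rm fix}$ in every case, including ordinary regression, where $r=0$. On the unit square we obtain the following rates, up to logarithms.

| Target | Kernel | Fixed | Adaptive |
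|---|---|---|---|
| Function | Matérn-3/2 | $\varepsilon^{-3}$ | $\varepsilon^{-14/5}$ |
| Gradient | Matérn-3/2 | $\varepsilon^{-6}$ | $\varepsilon^{-5}$ |
| Hessian | Matérn-5/2 | $\varepsilon^{-8}$ | $\varepsilon^{-7}$ |

If $d_1=d_2$ and $\nu/2\le r<\nu$, then $a_{\rm fix}/a_{\rm ad}=1+d/(4\nu+2d)$, which is the exponent in Theorem 1. The gradient and Hessian rows therefore show the largest saving that their kernels allow for any linear problem.

## 6 Conclusion

For linear problems on an RKHS ball with bounded signal-to-noise ratio, sequential design saves at most the square root of the information gain, and gradient maps can attain this. We do not know whether the $\log\log$ factor in Theorem 1 is necessary, or whether its design can be computed efficiently. For a general kernel, Theorem 3 decides whether the gain exponent is positive but does not give its exact value.

---

# Supplementary Material

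Throughout, $A$ is a universal constant whose value may change. We write $|\cdot|$ for the Euclidean norm of a vector or array, and $\|v\|_V^2=\langle v,Vv\rangle$. The rows of an array $\beta$ are denoted by $\beta_a$.

## A Information Bounds

Let $\mathbb P_\theta$ be the law of the transcript $H$, which consists of the seed, the queries and the responses. The chain rule gives
$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})=\tfrac12\,\mathbb E_\theta\sum_t\big(\theta(x_t)-\theta'(x_t)\big)^2. \tag{3}$$
We use Fano's inequality in the following form. Let $F$ be a function of a finitely supported parameter $\theta$, and let $w=\sup_z\mathbb P(\|F-z\|\le t)$. Then every estimate $z(H)$ satisfies
$$\mathbb P(\|F-z(H)\|\le t)\,\log(1/w)\le I(\theta;H)+\log2. \tag{4}$$

**Lemma 5 (Two points).** *Take an $\varepsilon$-accurate procedure with budget $n$, and let $\eta_0$ be the average of the laws of $x_1,\dots,x_n$ under $\theta=0$. Then*
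$$\|C\theta\|\le2\varepsilon\max\{\|\theta\|,\|\theta\|_{nM(\eta_0)}\}\qquad\text{for all }\theta\in\mathcal H .$$

*Proof.* Suppose that the maximum is below $1$. By (3) and Pinsker's inequality, $\mathrm{TV}(\mathbb P_0,\mathbb P_\theta)<1/2$. Hence the events $\|\hat z\|\le\varepsilon$ and $\|\hat z-C\theta\|\le\varepsilon$ intersect, and $\|C\theta\|\le2\varepsilon$. The claim follows by homogeneity. ∎

**Lemma 6 (Hypercube).** *Let $k\ge24$, and suppose that $\theta_e=\sum_{i\le k}e_if_i$ lies in the unit ball for all $e\in\{\pm1\}^k$. Suppose that $\|C\theta_e-C\theta_{e'}\|>2\varepsilon$ whenever $e$ and $e'$ differ in more than $k/4$ positions. Then, for uniform $e$, every $\varepsilon$-accurate procedure satisfies*
$$\mathbb E\sum_t\theta_e(x_t)^2\ge k/8 .$$
*For a fixed design, the left side equals $\mathbb E\sum_t\sum_if_i(x_t)^2$.*

*Proof.* The signs whose images lie in a given $\varepsilon$-ball are within Hamming distance $k/4$ of each other. So $w\le\exp(-k/8)$ by Hoeffding's inequality, and (4) gives $I(e;H)\ge3k/32-\log2\ge k/16$. Now use $I(e;H)\le\mathbb E\,\mathrm{KL}(\mathbb P_{\theta_e}\|\mathbb P_0)$ and (3). For a fixed design, $e$ is independent of the queries. ∎

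The next lemma uses the Gaussian mixture argument of Kakade and Ng (2004).

**Lemma 7 (Information of an adaptive design).** *Let $\zeta$ be a finitely supported Euclidean vector with $\mathbb E|\zeta|^2\le D$. Suppose that $n$ adaptive queries return $y_t=\langle\zeta,u(x_t)\rangle+\xi_t$, where $|u(x)|^2\le v$ for all $x$. Then $I(\zeta;H)\le\sqrt{nvD}$.*

*Proof.* Let $\varphi$ be the density of $\mathcal N(0,\tau I)$, and let $\mathbb Q=\int\mathbb P_{\zeta'}\varphi(\zeta')\,d\zeta'$. Fix $\zeta$ and a transcript, and put $\xi_t=y_t-\langle\zeta,u(x_t)\rangle$. With $G\sim\varphi$,
$$\frac{d\mathbb Q}{d\mathbb P_\zeta}=\mathbb E_G\Big[\frac{\varphi(\zeta+G)}{\varphi(G)}\exp\sum_t\Big(\xi_t\langle G,u(x_t)\rangle-\tfrac12\langle G,u(x_t)\rangle^2\Big)\Big].$$
Jensen's inequality gives $\log(d\mathbb P_\zeta/d\mathbb Q)\le|\zeta|^2/(2\tau)+\tau nv/2$. Hence
$$I(\zeta;H)\le\mathbb E\,\mathrm{KL}(\mathbb P_\zeta\|\mathbb Q)\le D/(2\tau)+\tau nv/2 .$$
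Take $\tau=\sqrt{D/(nv)}$. ∎

**Lemma 8 (Greedy design).** *Let $V_t=I+\sum_{i\le t}\Phi(x_i)\otimes\Phi(x_i)$, where $x_t$ attains at least half of $\sup_x\|\Phi(x)\|^2_{V_{t-1}^{-1}}$. Let $\Gamma_n=\log\det V_n$. Then*
$$\sup_x\|\Phi(x)\|_{V_n^{-1}}^2\le\frac{3L^2\Gamma_n}n,\qquad\Gamma_n\le2\gamma_n\le4L^2\Gamma_n,\qquad D_n\le L^2\min\{n,12\gamma_n\}.$$

*Proof.* This is the usual potential argument. The numbers $u_t=\|\Phi(x_t)\|^2_{V_{t-1}^{-1}}\le L^2$ satisfy $\sum_t\log(1+u_t)=\Gamma_n$ and $u_t\le L^2\log(1+u_t)/\log2$. The supremum is at most $2u_t$ for every $t\le n$, which proves the first claim. For any $\eta$, monotonicity and concavity of $\log\det$ give
$$\log\det(I+nM(\eta))\le\Gamma_n+n\operatorname{tr}(V_n^{-1}M(\eta))\le4L^2\Gamma_n .$$
This bounds both $2\gamma_n$ and $D_n\log2$. Finally, $\Gamma_n\le2\gamma_n$ by definition, and $D_n\le nL^2$ by taking traces. ∎

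## B Fixed Designs: Proofs

### B.1 Reduction to rank $D$

Fix an $\varepsilon$-accurate procedure with budget $n$, and let $\eta_0$ be as in Lemma 5. If $p\le D_n$, let $P$ be the orthogonal projection onto $(\ker C)^\perp$. Otherwise, let $P$ be the spectral projection of $nM(\eta_0)$ for the eigenvalues above $1$. In both cases $\operatorname{rank}P\le D$. The operator $C'=CP$ satisfies
$$\|C-C'\|\le2\varepsilon,\qquad\|C'\theta\|\le2\varepsilon\|\theta\|_{I+nM(\eta_0)}. \tag{5}$$
Indeed, in the first case $C'=C$. In the second, apply Lemma 5 to $(I-P)\theta$ and $P\theta$, and use that $P$ commutes with $M(\eta_0)$.

Let $\mathcal K$ be the image of the unit ball of $Y^*$ under the adjoint of $C'$. It is a compact, convex, symmetric subset of $\operatorname{range}P$, and $\|C'\theta\|=\max_{c\in\mathcal K}\langle c,\theta\rangle$.

### B.2 Covering the functionals

Write $\mathsf N(K,K')$ for the least number of translates of $K'$ that cover $K$. We use the following theorem.

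**Duality of entropy** (Artstein, Milman and Szarek, 2004). *There are universal $\alpha_0,\beta_0>0$ such that every symmetric convex body $K$ in a Euclidean space with unit ball $B$ satisfies $\log\mathsf N(K,tB)\le\beta_0\log\mathsf N(B,\alpha_0tK^\circ)$ for all $t>0$.*

**Lemma 9 (Nets of functionals).** *For every $s\ge1$ there is a finitely supported $\eta$ with the following property. With $V=I+(n/s)M(\eta)$, the set $\mathcal K$ contains an $A\varepsilon$-net for the norm $\|\cdot\|_{V^{-1}}$ of size at most $\exp(A\sqrt{Ds})$.*

*Proof.* Put $k=4\sqrt{Ds}$. For a finitely supported prior $\pi$ on the unit ball, let
$$\Sigma_\pi=\mathbb E_\pi[\theta\otimes\theta],\qquad w(\pi)=\sup_z\pi(\|C'\theta-z\|\le6\varepsilon).$$

*Step 1: if $\sup_x\mathbb E_\pi\theta(x)^2\le2s/n$, then $w(\pi)\ge e^{-k}$.*

The coordinates of $P\theta$ span a subspace of $L^2(\pi)$ of dimension at most $D$. Let $\zeta=(\zeta_i)$ be an orthonormal basis of this subspace, so that $\mathbb E|\zeta|^2\le D$. Define
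$$\tilde\theta=S\zeta:=\sum_i\zeta_i\,\mathbb E[\zeta_i\theta].$$
Each coordinate of $\tilde\theta$ is the $L^2(\pi)$-projection of the same coordinate of $\theta$. Therefore $P\tilde\theta=P\theta$, and Bessel's inequality gives
$$\mathbb E\|\tilde\theta\|^2\le1,\qquad|S^*\Phi(x)|^2=\sum_i\big(\mathbb E[\zeta_i\theta(x)]\big)^2\le2s/n .$$

Draw $\theta\sim\pi$ and run the adaptive procedure with the parameter $\tilde\theta/2$. Lemma 7 with $u=S^*\Phi/2$ gives $I(\theta;H)=I(\zeta;H)\le\sqrt{Ds}$.

By Markov's inequality, $\|\tilde\theta\|\le2$ with probability at least $3/4$. So with probability at least $9/16$, both $\|\tilde\theta\|\le2$ and $\|2\hat z-C\tilde\theta\|\le2\varepsilon$ hold. On this event, (5) and $C'\tilde\theta=C'\theta$ give $\|2\hat z-C'\theta\|\le6\varepsilon$. By (4),
$$\log(1/w(\pi))\le2\sqrt{Ds}+2\log2\le k .$$

*Step 2: choosing the design.*

Let $\Pi$ be the set of priors with $w(\pi)<e^{-k}$. It is convex, because $w$ is convex. We claim that some finitely supported $\eta$ satisfies
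$$\operatorname{tr}(M(\eta)\Sigma_\pi)>s/n\qquad\text{for all }\pi\in\Pi. \tag{6}$$
We may assume that $\Pi$ is nonempty. Let $\mathcal M$ be the closed convex hull of the operators $\Phi(x)\otimes\Phi(x)$ in the Hilbert–Schmidt space. It is bounded, and hence weakly compact. Sion's minimax theorem and Step 1 give
$$\max_{M\in\mathcal M}\inf_{\pi\in\Pi}\operatorname{tr}(M\Sigma_\pi)=\inf_{\pi\in\Pi}\sup_x\mathbb E_\pi\theta(x)^2\ge2s/n .$$
The infimum on the left is $1$-Lipschitz in $M$. Approximating a maximizer by a finite convex combination proves (6).

*Step 3: duality.*

Take finitely many points in $\{\|\theta\|_V\le1\}$ whose images under $C'$ are pairwise more than $12\varepsilon$ apart. If there were more than $e^k$ of them, their uniform distribution would belong to $\Pi$ and violate (6). A maximal such set is therefore a $12\varepsilon$-net of the ellipsoid for the seminorm $\|C'\cdot\|$, of size at most $e^k$.

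Let $K=V^{-1/2}\mathcal K$, let $E$ be its span, and let $B$ be the unit ball of $E$. The polar of $K$ in $E$ is $\{v\in E:\|C'V^{-1/2}v\|\le1\}$, and $C'V^{-1/2}$ vanishes on $E^\perp$. Applying $V^{1/2}$ to the net and projecting onto $E$ gives $\mathsf N(B,12\varepsilon K^\circ)\le e^k$. By duality of entropy, $K$ is covered by $e^{\beta_0k}$ balls of radius $12\varepsilon/\alpha_0$. Doubling the radius lets us place the centers in $K$. ∎

### B.3 Estimating finitely many functionals

The following estimator is the robust inverse propensity estimator of Camilleri et al. (2021), implemented with a median of means.

**Lemma 10.** *Let $W=I+uM(\eta)$ with $u>0$. Let $b>0$, and let $\mathcal G\subset\mathcal H$ be finite. From $\lceil8L^2ub\rceil\lceil8\log(|\mathcal G|/\delta)\rceil$ independent queries drawn from $\eta$, one can compute numbers $\hat g$ such that, with probability $1-\delta$,*
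$$|\hat g-\langle g,\theta-W^{-1}\theta\rangle|\le\|g\|_{W^{-1}}/\sqrt b\qquad\text{for all }g\in\mathcal G .$$
*Moreover, $|\langle g,W^{-1}\theta\rangle|\le\|g\|_{W^{-1}}$.*

*Proof.* The variable $Z=u\langle W^{-1}g,\Phi(x)\rangle y$ has mean $\langle g,\theta-W^{-1}\theta\rangle$. Since $\mathbb E[y^2\mid x]\le2L^2$ and $uM(\eta)\preceq W$, we have $\mathbb EZ^2\le2L^2u\|g\|_{W^{-1}}^2$. By Chebyshev's inequality, an average of $\lceil8L^2ub\rceil$ copies has the stated accuracy with probability at least $3/4$. The median of $l$ such averages fails with probability at most $e^{-l/8}$. Take a union bound over $\mathcal G$. The last claim follows from Cauchy–Schwarz and $W\succeq I$. ∎

### B.4 Proof of Theorem 1

*Scales.* Let $s_0=1$, $s_1=\omega^2$ and $s_{j+1}=s_j^{3/2}$ for $j\ge1$. Let $J$ be the largest index with $s_J\le D$. Then $s_j\ge2^j$ and $J+1\le A\log(2+\log_\omega D)$.

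For $1\le j\le J$, Lemma 9 with $s=s_j$ provides a design $\eta_j$ and a net $\mathcal N_j$. For $j=0$, (5) shows that $\eta_0$ and $\mathcal N_0=\{0\}$ have the same property. Let $A_1\varepsilon$ be a common radius of these nets, with $A_1$ universal. For $c\in\mathcal K$, let $c_j\in\mathcal N_j$ be a point within this radius. Put $\eta_{J+1}=\eta_J$ and
$$W_j=I+\frac{2n}{s_j}M\Big(\frac{\eta_j+\eta_{j+1}}2\Big),\qquad0\le j\le J .$$

*Chaining.* For $j<J$, let $\mathcal G_j=\{c_{j+1}-c_j:c\in\mathcal K\}$. Since $W_j\succeq I+(n/s_i)M(\eta_i)$ for $i\in\{j,j+1\}$, each element of $\mathcal G_j$ has $W_j^{-1}$-norm at most $2A_1\varepsilon$.

The remainder $c-c_J$ lies in the ellipsoid $\{g\in\operatorname{range}P:\|g\|_{W_J^{-1}}\le A_1\varepsilon\}$. Take a $1/2$-net of this ellipsoid in its own norm, of size at most $5^D$, and let $\mathcal G_J$ be twice this net. Then the ellipsoid lies in $\operatorname{conv}\mathcal G_J$. Since $D<s_{J+1}$, we obtain
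$$\mathcal K\subset\mathcal G_0+\dots+\mathcal G_{J-1}+\operatorname{conv}\mathcal G_J,\qquad\max_{g\in\mathcal G_j}\|g\|_{W_j^{-1}}\le2A_1\varepsilon,\qquad\log|\mathcal G_j|\le A\sqrt{Ds_{j+1}}. \tag{7}$$

*The design.* For each $j\le J$, apply Lemma 10 to $W_j$ and $\mathcal G_j$, with $b=1$ and failure probability $2^{-j-1}\delta$. No query depends on a response. Since $s_j\le D\le L^2n$, rounding costs only a constant factor. The total number of queries is at most
$$AL^2n\sum_{j=0}^J\frac{\sqrt{Ds_{j+1}}+j+1+\log(1/\delta)}{s_j}\le AL^2n\big(\omega\sqrt D+\log(1/\delta)\big).$$
Here we used $\sqrt{s_1}/s_0=\omega$, and $\sqrt{s_{j+1}}/s_j=s_j^{-1/4}\le2^{-j/4}$ for $j\ge1$.

*The estimator.* As in polyhedral estimation (Juditsky and Nemirovski, 2020), let $\hat\theta$ be the least-norm solution of
$$|\langle g,\hat\theta\rangle-\hat g|\le4A_1\varepsilon\qquad\text{for all }j\le J,\ g\in\mathcal G_j,$$
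or zero if there is none. Output $C'\hat\theta$.

With probability $1-\delta$, the true $\theta$ is feasible. Then $|\langle g,\hat\theta-\theta\rangle|\le8A_1\varepsilon$ for all these $g$. By (5) and (7),
$$\|C'\hat\theta-C\theta\|\le8A_1(J+1)\varepsilon+2\varepsilon .$$
This proves the general statement. The first statement is the case $\omega=2$, $\delta=1/4$. ∎

## C Adaptive Designs: Proofs

From here on, constants may depend on the kernel.

### C.1 Matérn spaces

The Matérn RKHS is the Sobolev space $H^{\nu+d/2}([0,1]^d)$ with an equivalent norm (Wendland, 2004). We use dyadic cubes $Q$ of side $h_Q$, with boundaries assigned so that the levels form nested partitions. Let $\ell=\lceil\nu+d/2\rceil$. Fix a tensor grid of $\ell^d$ interior points of the unit cube, and call its rescaled copy in $Q$ the *nodes* of $Q$. Let $I_Qf$ interpolate $f$ at these nodes by a polynomial of degree below $\ell$ in each variable.

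The Bramble–Hilbert lemma, which also holds for fractional orders (Dupont and Scott, 1980), and the Sobolev embedding give $\sup_Q|f-I_Qf|\le ch_Q^\nu|f|_{H^{\nu+d/2}(Q)}$. The squared seminorm is superadditive over disjoint sets. Hence every disjoint family of dyadic cubes satisfies
$$\sum_Qh_Q^{-2\nu}\sup_Q|f-I_Qf|^2\le c\|f\|^2. \tag{8}$$

Fix a smooth $\phi$ with compact support in $(0,1)^d$ and $|\phi|\le1$, which vanishes at the nodes and equals $1$ at some point $z^*$. Let $\phi_Q$ and $z^*_Q$ be the rescaled copies. For cubes of a common side $h$,
$$\Big\|\sum_Qb_Q\phi_Q\Big\|\le ch^{-\nu}|b|. \tag{9}$$
Indeed, disjoint supports give the bound $ch^{d/2-l}|b|$ in $H^l(\mathbb R^d)$ for $l\in\{0,\ell\}$, and the interpolation inequality gives (9).

### C.2 Proof of Theorem 2

*The bound on $D_n$.* For the kernel on $\mathbb N$, use Lemma 8. For the Matérn kernel, we use the partition of Birman and Solomyak (1967). Given $\eta$, split dyadic cubes as long as $n\eta(Q)h_Q^{2\nu}>c_0$. At level $j$, at most $\min\{2^{jd},n2^{-2j\nu}/c_0\}$ cubes are split. The final partition therefore has $O(n^\mu)$ cubes. If $f$ vanishes at all their nodes and $c_0$ is small enough, then (8) gives $n\int f^2d\eta\le\|f\|^2$. The min-max principle yields $D_n=O(n^\mu)$.

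*An array of functionals.* We construct $m\times m$ arrays of functionals $\beta_{ai}$ and functions $g_{ai}$, biorthogonal to each other, such that
$$|\beta(\theta)|\le R\|\theta\|,\qquad\Big\|\sum b_{ai}g_{ai}\Big\|\le\frac KR|b|,\qquad\sum_{a,i}g_{ai}(x)^2\le1. \tag{10}$$
Here $K\ge\max\{1,R\}$ is a constant.

- For the kernel on $\mathbb N$, take $m^2$ coordinates and $R=K=1$.
- For the Matérn kernel, take $m^2$ cubes of side $h$, with $m=\lfloor h^{-d/2}\rfloor$. Use the functionals $(\theta-I_Q\theta)(z_Q^*)$ and the functions $\phi_Q$. By (8) and (9), we may take $R\asymp h^\nu$.

In both cases, each $\beta_{ai}(\theta)$ can be observed with $O(1)$ queries and Gaussian noise of variance $O(1)$. Also, $p=m^2$ satisfies $p/R^2\asymp p^{1/\mu}$. Take $m\ge24$, and set
$$C\theta=\beta(\theta),\qquad\|z\|_Y=\max_a\frac1m\sum_i|z_{ai}|,\qquad\alpha=\frac R{K\sqrt m},\qquad\varepsilon=\frac\alpha4 .$$

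*Fixed designs.* Lemma 6 applies to each row, with $f_i=\alpha g_{ai}$. Summing over the rows and using (10), an $\varepsilon$-accurate fixed design of size $N$ has $N\alpha^2\ge m^2/8$. Thus $N\ge m^3/(8R^2)$, as claimed.

*An adaptive design.* Let $b=4K\chi$ and $\rho=\varepsilon/\chi=R/(b\sqrt m)$. The row sizes $\bar\beta_a=m^{-1}\sum_i|\beta_{ai}|$ satisfy $\sum_a\bar\beta_a^2\le b^2\rho^2$. A *reading* of an entry is an average of observations whose noise has standard deviation at most $\tau=\rho/(100b^2)$. It costs $O(b^4/\rho^2)$ queries.

Run stages $l=1,\dots,\lceil\log_2m\rceil$. At stage $l$, take $\lceil10^4b^42^l\rceil$ fresh readings at independent uniform columns in each remaining row. Discard the row if the mean of their absolute values is below $3\rho/4$. At the end, read every entry of the remaining rows afresh, and estimate the other rows by zero.

One absolute reading has expectation within $\rho/8$ of $\bar\beta_a$, and second moment at most $2b^2\rho^2$. By Chebyshev's inequality, the mean at stage $l$ differs from $\bar\beta_a$ by more than $\rho/4$ with probability at most $2^{-l}/(50b^2)$. This has three consequences.

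- At most $b^2$ rows have $\bar\beta_a>\rho$. All of them remain, except with probability $1/50$.
- A row with $\bar\beta_a<\rho/2$ passes each stage with probability at most $1/4$, and there are at most $4b^2$ other rows. So the expected number of readings is $O(b^6m)$, and at most $5b^2$ rows remain in expectation.
- The errors of the remaining rows have expected sum at most $5b^2\tau=\rho/20$. All are at most $\rho$, except with probability $1/20$.

Abort if the cost exceeds ten times the bound on its expectation. The total failure probability is below $1/4$, and the budget is $O(b^{10}m/\rho^2)=O(\chi^{12}p/R^2)$. ∎

### C.3 Screening for a robust objective

A row with large Euclidean norm may have a few large entries or many small ones. With noise, the two cases cost about the same to detect, since a rare entry needs fewer repetitions when it is large. We search over all scales, as in Levin's work investment strategy (see Goldreich, 2014).

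**Lemma 11 (Screening).** *Let $\beta\in\mathbb R^{m\times k}$ satisfy $|\beta|\le R$. Let $0<\rho\le1$, $0<\delta\le1/4$ and $\Lambda=1+\log k$. Suppose that an observation of an entry is Gaussian, with variance $O(1)$ and mean within $\rho/(10\sqrt{k\Lambda})$ of that entry. Then two batches with a total of*
$$O\Big(\frac k{\rho^2}\Big(m+k\min\Big\{m,\frac{R^2}{\rho^2}\Big\}\Big)\frac{\log^4(2mk/\delta)}\delta\Big)$$
*observations give $\max_a|\hat\beta_a-\beta_a|\le\rho$ with probability $1-\delta$.*

*Proof.* Let $l=\log(4mk/\delta)$. For each power of two $u\le k$, put $t_u=\rho/\sqrt{2u\Lambda}$.

Suppose that $|\beta_a|>\rho$. Since $\sum_{i\le k}1/i\le\Lambda$, for some $i$ the $i$-th largest squared entry of this row exceeds $\rho^2/(i\Lambda)$. Choosing $u\le i<2u$, at least $u$ of its entries exceed $t_u$ in absolute value.

In the first batch, draw $\lceil lk/u\rceil$ uniform columns for every row and every $u$. Observe each drawn entry $O(l/t_u^2)$ times, so that all averages are within $t_u/3$ of their entries with probability $1-\delta/4$. This is possible because the bias is below $t_u/6$. Flag a row if one of its averages has absolute value at least $2t_u/3$. This batch costs $O(l^4mk/\rho^2)$.

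The draws miss $u$ given entries of a row with probability at most $e^{-l}$. So all rows with $|\beta_a|>\rho$ are flagged, except with additional probability $\delta/4$.

When the averages are accurate, each flag requires drawing an entry of absolute value at least $t_u/3$. The whole array has at most $18u\Lambda R^2/\rho^2$ such entries, and each is drawn at most $2l/u$ times in expectation. Sum over $u$ and apply Markov's inequality. Except with probability $\delta/4$, only $O(l^3R^2/(\rho^2\delta))$ rows are flagged. Abort if there are more.

In the second batch, observe each entry of each flagged row $O(lk/\rho^2)$ times. All averages are within $\rho/\sqrt k$ of their entries with probability $1-\delta/4$. Estimate the other rows by zero. ∎

### C.4 Proof of Theorem 3

The upper bound follows from Theorem 1 and Lemma 8. For the lower bound, assume $\mu>0$ and let $n\to\infty$ along a sequence with $\gamma_n=n^{\mu+o(1)}$. Put
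$$g=\frac{\mu^2}{1+2\mu},\qquad k=\lceil n^g\rceil,\qquad n'=\lceil n^{1-g/\mu}\rceil .$$
By the definition of $\mu$, we have $\gamma_{n'}\le n^{\mu-g+o(1)}$. We use the following theorem.

**Restricted invertibility** (Spielman and Srivastava, 2012). *A nonzero matrix $X$ with $n$ columns has $\lfloor\|X\|_F^2/(4\|X\|_{\rm op}^2)\rfloor$ columns whose Gram matrix is at least $\|X\|_F^2/(4n)$ times the identity.*

*The problem.* Take the greedy design of Lemma 8, and let $q=\operatorname{tr}(I-V_n^{-1})\le n$. Comparing eigenvalues gives $q\le\Gamma_n\le q(1+\log(1+nL^2))$, so $q=n^{\mu+o(1)}$.

The matrix with columns $V_n^{-1/2}\Phi(x_t)$ has operator norm at most $1$ and squared Frobenius norm $q$. We can therefore select points $x_{ai}$, for $a\le m$ and $i\le k$, with $mk=n^{\mu+o(1)}$, whose columns have Gram matrix $G\succeq R^2I$. Here $R^2=q/(4n)=n^{\mu-1+o(1)}$. Set
$$C\theta=(\theta(x_{ai}))_{a,i},\qquad\|z\|_Y=\max_a|z_a| .$$

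*Fixed designs.* Let $g_{ai}$ have the least $V_n$-norm among the functions that equal $1$ at $x_{ai}$ and $0$ at the other selected points. For every array $b$,
$$\Big\|\sum b_{ai}g_{ai}\Big\|^2\le\Big\|\sum b_{ai}g_{ai}\Big\|_{V_n}^2=b^\top G^{-1}b\le|b|^2/R^2 .$$
By Cauchy–Schwarz and Lemma 8, it follows that
$$\sum_{a,i}g_{ai}(x)^2\le\|\Phi(x)\|^2_{V_n^{-1}}/R^2=O(\log n).$$
Apply Lemma 6 to each row, with $f_i=Rg_{ai}/\sqrt k$ and accuracy $R/2$. Summing over the rows gives
$$T_{\rm fix}(R/2)\gtrsim\frac{mk^2}{R^2\log n}=n^{1+g+o(1)}. \tag{11}$$

*An adaptive design.* Let $\rho=R/\log^2n$, and let $\bar\eta$ be uniform on the selected points. Put $W=V_{n'}+n'M(\bar\eta)$. This operator has the form $I+2n'M(\eta)$, and Lemma 8 gives $\|\Phi(x)\|_{W^{-1}}^2\le6L^2\gamma_{n'}/n'$.

Write $\theta(x_{ai})=\psi_{ai}+\beta_{ai}$, where $\beta_{ai}=\langle\Phi(x_{ai}),W^{-1}\theta\rangle$. Since $n'M(\bar\eta)\preceq W$, we have $|\beta|^2\le mk/n'$.

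In a first batch, use Lemma 10 to estimate every $\psi_{ai}$ to within $\rho/(10\sqrt{k\Lambda})$, with probability $7/8$. This takes at most $n^{o(1)}(1+\gamma_{n'}k/\rho^2)\le n^{1+o(1)}$ queries.

Subtracting these estimates from later responses gives observations of $\beta$ as required by Lemma 11. We apply that lemma with $\delta=1/8$. Since $mk/\rho^2=n^{1+o(1)}$, its cost is at most
$$n^{o(1)}\Big(n+\frac{k^2}{\rho^2}\cdot\frac n{n'}\Big)=n^{1+o(1)}+n^{1-\mu+2g+g/\mu+o(1)}=n^{1+o(1)},$$
because $2g+g/\mu=\mu$.

Adding the two estimates gives $T_{\rm ad}(2\rho)\le\tilde n$ for some integer $\tilde n=n^{1+o(1)}$. Eventually $2\rho\log\tilde n\le R/2$, so (11) implies $\mathsf g(\kappa)\ge g$. ∎

## D Gradient Maps: Proofs

We prove Theorem 4. Define two scales by
$$h_*^{2(\nu-r)+d_2}=\varepsilon^2,\qquad h_0^{2(\nu-r)+d}=\varepsilon^2,$$
so that $h_*<h_0$. Up to logarithms, the claim is that
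$$T_{\rm fix}(\varepsilon)\asymp\varepsilon^{-2}h_*^{-2r-d},\qquad T_{\rm ad}(\varepsilon)\asymp\varepsilon^{-2}\max\{h_0^{-2r-d},\,h_*^{-2r-d_2},\,h_*^{-2r-d_1}\}. \tag{12}$$
At each dyadic scale $h$, a *row* consists of the cubes with the same projection onto the variable $t$. There are $m=h^{-d_1}$ rows, each with $h^{-d_2}$ cubes.

### D.1 Upper bounds

Let $Q$ have side $h=2^{-j}$ and parent $Q'$. For each node $z$ of $Q$, set $\beta_z=(\theta-I_{Q'}\theta)(z)$. At level zero, set $\beta_z=\theta(z)$. Each coefficient can be observed with $O(1)$ queries and Gaussian noise of variance $O(1)$. The coefficients of level $j$ form an $m\times k$ array with $k=\ell^dh^{-d_2}$. By (8), its norm is at most $R=ch^\nu$.

Let $\psi_z$ be the Lagrange polynomial of $z$ on $Q$, extended by zero, and take derivatives within each cube. The sum of $\beta_z\psi_z$ over the levels up to $j$ equals $I_Q\theta$ on every cube $Q$ of level $j$. Its $r$-th derivatives converge uniformly to $\nabla^r\theta$. To see this, note that $\theta\in C^r$ because $r<\nu$, that $I_Q$ reproduces Taylor polynomials of degree $r$, and that the Taylor remainders are uniformly $o(h^r)$.

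By scaling, every array $b$ of level $j$ satisfies
$$\Big\|\nabla^r\sum_zb_z\psi_z\Big\|_Y\le ch^{d_2/2-r}\max_a|b_a| .$$
So level $j$ contributes at most $ch^{\nu-r+d_2/2}$. For a suitable $J$ with $2^{-J}\asymp h_*$, dropping all levels above $J$ costs at most $\varepsilon/2$. It remains to estimate each level $j\le J$ with row error at most
$$\rho=c_1\varepsilon h^{r-d_2/2}/(J+1)$$
and failure probability $1/(4(J+1))$, where $c_1$ is a small constant. Since $h\gtrsim h_*$, we have $\rho\lesssim c_1h^\nu$, so we may assume $\rho\le1$. Up to logarithms,
$$k/\rho^2\asymp\varepsilon^{-2}h^{-2r},\qquad R^2/\rho^2\asymp(h/h_*)^{2(\nu-r)+d_2}.$$

A fixed design observes every coefficient $\tilde O(k/\rho^2)$ times. This costs $\tilde O(\varepsilon^{-2}h^{-2r-d})$ per level, which is largest at $h\asymp h_*$.

An adaptive design applies Lemma 11 to all levels in parallel, and so uses two batches. Up to logarithms, the cost of a level is
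$$\varepsilon^{-2}h^{-2r-d_1}+\varepsilon^{-2}h^{-2r-d_2}\min\big\{h^{-d_1},(h/h_*)^{2(\nu-r)+d_2}\big\}.$$
The first term is largest at $h\asymp h_*$. The second is decreasing on $[h_0,1]$ and is a single power of $h$ below $h_0$. It is therefore largest at $h\asymp h_0$ or $h\asymp h_*$. This gives the upper bounds in (12).

### D.2 Lower bounds

Since $\nabla^r\phi$ is nonzero on some slice of constant $t$, scaling gives
$$\Big\|\nabla^r\sum_Qb_Q\phi_Q\Big\|_Y\ge c_2h^{d_2/2-r}\max_a|b_a| .$$
Set $\alpha=3\varepsilon h^r/c_2$, and consider the functions $\alpha\sum_Q\pm\phi_Q$ supported on $q$ full rows. They are bounded by $\alpha$. If two sign patterns differ in more than a quarter of all positions, they do so in some row, and their targets are more than $2\varepsilon$ apart.

By (9), the squared RKHS norms of these functions are at most $cq\varepsilon^2h^{-2(\nu-r)-d_2}$. They therefore lie in the unit ball for $q=m$ and a suitable dyadic $h\asymp h_0$. The same holds for $q=1$ and a suitable dyadic $h\asymp h_*$. For small $\varepsilon$, each row has at least $24$ cubes. We obtain four bounds.

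1. Lemma 6 for all rows at $h\asymp h_0$ gives $T_{\rm ad}(\varepsilon)\ge h^{-d}/(8\alpha^2)\asymp\varepsilon^{-2}h_0^{-2r-d}$.
2. Lemma 6 for one row at $h\asymp h_*$ gives $T_{\rm ad}(\varepsilon)\ge h^{-d_2}/(8\alpha^2)\asymp\varepsilon^{-2}h_*^{-2r-d_2}$.
3. At $h\asymp h_*$, Lemma 6 forces a fixed design to place $h^{-d_2}/(8\alpha^2)$ queries in *every* row, in expectation. Hence $T_{\rm fix}(\varepsilon)\gtrsim\varepsilon^{-2}h_*^{-2r-d}$.
4. Take any $\varepsilon$-accurate procedure with budget $n$. At $h\asymp h_*$, some row has $\eta_0$-measure at most $1/m$. The function $\theta=\alpha\sum\phi_Q$ on that row has $\|\theta\|\le1$ and $\|C\theta\|\ge3\varepsilon$. Lemma 5 forces $n\alpha^2/m\ge1$, so $T_{\rm ad}(\varepsilon)\gtrsim\varepsilon^{-2}h_*^{-2r-d_1}$.

These are the lower bounds in (12). ∎
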